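# What a Fixed Krylov Budget Learns: Bilevel Optimisation for 1D Total Variation with Vanishing Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel learning of total variation (TV) weights is sometimes run with a fixed number $m$ of Krylov steps per Hessian system. We determine what this computes for 1D signals as the smoothing parameter $\gamma$ tends to zero. We assume exact lower level solutions, zero initial guesses, an injective forward operator, and reconstructions that retain the jumps of the ground truth. For almost all data, the GMRES or conjugate gradient approximation of the gradient vanishes within $O(\gamma)$ of the weight at which reconstruction and ground truth have equal TV. This holds for every $m$ up to the signal length minus the number of reconstructed jumps. At low noise, the loss at this weight is within a factor $(\kappa+1)^2/(4\kappa)$ of the global minimum, where $\kappa$ is the condition number of the quadratic part of the model, and the factor is sharp. Recycling harmonic Ritz vectors changes the outcome. If jumps persist along the sequence of weights and a sign condition holds, the recycled gradient points towards a different, explicit value that depends on the initial weight.

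**Contents.** 1 Introduction · 2 Problem Formulation · 3 Truncated Krylov Methods · 4 Recycling Krylov Methods · 5 Conclusions and Future Work

## 1 Introduction

A signal $u^\star$ is commonly recovered from data $y\approx Bu^\star$ by minimising a data fidelity term plus a weighted, smoothed total variation. Bilevel optimisation chooses the weight by minimising the reconstruction error on training data (Sherry et al. 2020). Each gradient of this error requires the solution of a linear system with the lower level Hessian $H$, usually by a Krylov method.

Power and Pawley (2021) learn one TV weight for piecewise constant signals of length 256, with a fixed budget for each system. They use either 20 steps of GMRES, or 3 recycled vectors and 17 new steps. Both runs reach a gradient tolerance of $10^{-9}$, yet they stop at different weights: 0.231802 and 0.237055 for a single training pair (their Table 2). This raises a question. Which weight does a solver with a fixed budget learn, and does recycling change it?

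The existing error bounds do not settle this. Those of Pedregosa (2016), Grazzi et al. (2020) and Ehrhardt and Roberts (2023) are informative when the system is solved accurately, whereas here the budget is fixed and the condition number of $H$ grows like $1/\gamma$. Shaban et al. (2019) and Fung et al. (2022) give conditions under which a truncated gradient is a descent direction. Vicol et al. (2022) study which minimiser truncation selects in overparameterised problems. Ehrhardt, Gazzola, and Scott (2024) develop recycling for bilevel learning with solvers that run to a tolerance. To our knowledge, the parameter learnt at a fixed Krylov budget has not been identified for TV, nor compared with the global optimum.

We answer the question for 1D signals in the limit $\gamma\to0$, with everything else fixed. Throughout, there is one training pair, arithmetic and lower level solutions are exact, and each linear solve starts from zero. The main structural assumption is that the reconstruction retains the jumps of $u^\star$. It may have any number of additional jumps. Statements about almost all data also require $B$ to be injective.

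Section 2 introduces the model. Section 3 shows that, under a rank condition, the truncated gradient is a positive multiple of the gradient of a *convex* function, up to $O(\gamma)$. This function does not depend on the budget. For one weight and almost all data, the rank condition holds near its minimiser for every $m\le n-s$, where $n$ is the signal length and $s$ is the number of reconstructed jumps. We also prove a sharp global approximation guarantee for this minimiser at low noise.

Section 4 treats recycling along sequences of weights on which no jump disappears and a sign condition holds. For almost all data, every computed solution is asymptotically parallel to the *first* right-hand side. The resulting gradient can have the wrong sign even for denoising, where a single step without recycling gives the right one. Section 5 discusses limitations.

## 2 Problem Formulation

### 2.1 The bilevel problem

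Let $\mathcal A\in\mathbb R^{(n-1)\times n}$ be given by $[\mathcal Au]_i=u_{i+1}-u_i$, and write $\mathrm{TV}(u)=\|\mathcal Au\|_1$. Note that $\mathcal A^\top$ is injective and $\mathcal A\mathcal A^+=I$. Edge $i$ is a *jump* of $u$ if $[\mathcal Au]_i\ne0$, and is *flat* otherwise. A *plateau* is a maximal run of samples on which $u$ is constant. We write $\mathcal A_J$ for the rows in a set $J$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm.

We use the same smoothing as Power and Pawley (2021), namely $\rho_\gamma(s)=\gamma\rho(s/\gamma)$, where $\rho(x)=x^2-|x|^3/3$ for $|x|\le1$ and $\rho(x)=|x|-1/3$ otherwise. Set $\rho_0=|\cdot|$. On $[-1,1]$,

$$\rho'(x)=2x-x|x|,\qquad \rho''(x)=2(1-|x|)=2\sqrt{1-|\rho'(x)|}. \tag{1}$$

In particular, $\rho'$ is a homeomorphism of $[-1,1]$.

Fix $\Psi\in\mathbb R^{(n-1)\times p}$, and let $\Theta$ be the set of $\theta\in\mathbb R^p$ for which $a=\Psi\theta$ has positive entries. The *single weight* case is $\Psi=\mathbf 1$, and we then write $\alpha$ for $\theta$. For $\gamma\ge0$, let $\hat u_\gamma(\theta)$ minimise

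$$E_\gamma(u;\theta)=\tfrac12\|Bu-y\|^2+\tfrac\lambda2\|u\|^2+\sum_i a_i\rho_\gamma([\mathcal Au]_i).$$

The upper level objective is $L_\gamma(\theta)=\frac12\|b_\gamma\|^2$, where $b_\gamma=\hat u_\gamma-u^\star$.

We assume that $\lambda\ge0$, that $F=B^\top B+\lambda I$ is positive definite, and that $u^\star$ is not constant. Let $\mu$ be the smallest eigenvalue of $F$ and $\kappa$ its condition number. Put $f=B^\top y$ and $\|u\|_F^2=\langle u,Fu\rangle$.

For $\gamma>0$, let $x_\gamma$ be $\mathcal A\hat u_\gamma/\gamma$ with its entries clipped to $[-1,1]$, and let $q_\gamma=\rho'(x_\gamma)$. The optimality condition is

$$F\hat u_\gamma+\mathcal A^\top(a\odot q_\gamma)=f. \tag{2}$$

For $\gamma=0$, it holds with a unique $q_0\in\partial\|\cdot\|_1(\mathcal A\hat u_0)$, and we define $x_0\in[-1,1]^{n-1}$ by $\rho'(x_0)=q_0$. For all $\gamma\ge0$, put

$$\omega_\gamma=a\odot\rho''(x_\gamma),\qquad K_\gamma=\mathcal A^\top\operatorname{diag}(\omega_\gamma)\mathcal A,\qquad h_\gamma=Fb_\gamma+\mathcal A^\top(\omega_\gamma\odot x_\gamma).$$

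For $\gamma>0$, the Hessian is $H=F+K_\gamma/\gamma$, and implicit differentiation gives

$$\nabla L_\gamma(\theta)=-\Psi^\top(q_\gamma\odot\mathcal Aw),\qquad Hw=b_\gamma. \tag{3}$$

### 2.2 Vanishing smoothing

**Definition 2.1** (faithful)**.** A parameter $\theta$ is *faithful* if every jump of $u^\star$ is a jump of $\hat u_0(\theta)$ with the same sign.

Let $\Delta$ be the smallest absolute jump of $u^\star$. Since $|[\mathcal Ab_0]_i|\le2\sqrt{L_0}$, every $\theta$ with $L_0(\theta)<\Delta^2/4$ is faithful.

**Lemma 2.2.** *(a) We have $\|\hat u_\gamma-\hat u_0\|\le C\gamma$ with $C$ independent of $\theta$. The maps $\hat u_0,q_0,x_0$ are continuous. Uniformly on compact subsets of $\Theta$, we have $q_\gamma=q_0+O(\gamma)$, $x_\gamma\to x_0$, $\gamma H\to K_0$ and $h_\gamma\to h_0$.*

*(b) On a compact set of faithful parameters, $Hb_\gamma=h_\gamma$ for all small $\gamma$.*

*Proof.* (a) Put $u'=\hat u_\gamma-\gamma\mathcal A^+x_\gamma$. Then $\mathcal Au'$ is the soft thresholding of $\mathcal A\hat u_\gamma$ at level $\gamma$, so $q_\gamma\in\partial\|\cdot\|_1(\mathcal Au')$. By (2) and monotonicity,

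$$\langle F(\hat u_\gamma-\hat u_0),u'-\hat u_0\rangle=-\langle a\odot(q_\gamma-q_0),\mathcal A(u'-\hat u_0)\rangle\le0.$$

Hence $\|\hat u_\gamma-\hat u_0\|_F\le\gamma\|\mathcal A^+x_\gamma\|_F\le C\gamma$. Strong convexity makes $\hat u_0$ continuous. The remaining claims follow from (2), the injectivity of $\mathcal A^\top$ and the uniform continuity of $(\rho')^{-1}$.

(b) If $\omega_{\gamma,i}\neq0$, then $|[\mathcal A\hat u_\gamma]_i|<\gamma$. By (a), for small $\gamma$ such an edge is flat for $u^\star$. Thus $[\mathcal Ab_\gamma]_i=\gamma x_{\gamma,i}$, and $K_\gamma b_\gamma/\gamma=\mathcal A^\top(\omega_\gamma\odot x_\gamma)$. □

Part (b) drives everything that follows: $Hb_\gamma$ stays bounded even when $\|H\|$ is of order $1/\gamma$.

### 2.3 A convex surrogate

Define

$$\Gamma(\theta)=E_0(u^\star;\theta)-\min_uE_0(u;\theta).$$

This is the generalised perceptron loss, called the Bregman surrogate by Geiping and Moeller (2019). They propose it as a majoriser of the bilevel loss, and Bredies, Chenchene, and Hosseini (2022) use a related majoriser for TV weights. It is a maximum of affine functions of $\theta$, hence convex, and Danskin's theorem gives

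$$\nabla\Gamma(\theta)=\Psi^\top(|\mathcal Au^\star|-|\mathcal A\hat u_0|). \tag{4}$$

Expanding $E_0$ about $\hat u_0$ with (2) gives

$$\Gamma=\tfrac12\|b_0\|_F^2+\langle a,|\mathcal Au^\star|-q_0\odot\mathcal Au^\star\rangle.$$

At a faithful parameter $q_0\odot\mathcal Au^\star=|\mathcal Au^\star|$, and therefore

$$\Gamma=\tfrac12\|b_0\|_F^2,\qquad \nabla\Gamma=-\Psi^\top(q_0\odot\mathcal Ab_0). \tag{5}$$

For a single weight, a minimiser $\alpha^\dagger$ of $\Gamma$ is characterised by

$$\mathrm{TV}(\hat u_0(\alpha^\dagger))=\mathrm{TV}(u^\star).$$

We call it the *matching weight*. By continuity, it exists whenever the unregularised solution $F^{-1}f$ has larger TV than $u^\star$.

## 3 Truncated Krylov Methods

### 3.1 Introduction

Let $\mathcal K_m(H,b)=\operatorname{span}(b,Hb,\dots,H^{m-1}b)$. Let $w_m\in\mathcal K_m(H,b_\gamma)$ be the $m$th iterate of GMRES or of the conjugate gradient method (CG) for (3). The *truncated gradient* is

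$$g_{m,\gamma}(\theta)=-\Psi^\top(q_\gamma\odot\mathcal Aw_m).$$

We first identify its limit under a rank condition, then verify that condition for almost all data, and finally assess the learnt parameter.

### 3.2 Estimating the Krylov iterate

The following estimate is not asymptotic, and the quantities $\Lambda$ and $\vartheta$ in it can be computed during the solve.

**Lemma 3.1.** *Let $H\succeq\mu I$ be symmetric, $b\ne0$, $h=Hb$ and $\Lambda=\|h\|/\|b\|$. Let $\vartheta$ be the smallest Rayleigh quotient of $H$ on $\mathcal K_{m-1}(H,h)$, with $\vartheta=\infty$ if $m=1$. If $\vartheta\ge2\Lambda$, then the $m$th GMRES or CG iterate satisfies*

$$\|w_m-cb\|\le\frac{4\Lambda^2}{\mu^2\vartheta}\|b\|\qquad\text{for some }c\in[\mu/\Lambda^2,\,1/\mu].$$

*Proof.* Normalise $\|b\|=1$, so that $\mu\le\langle h,b\rangle\le\Lambda$. For GMRES, $\|Hw_m\|\le1$. For CG, $\langle w_m,Hw_m\rangle=\langle w_m,b\rangle$. In both cases $\|w_m\|\le1/\mu$.

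Write $w_m=c'b+z$ with $z\in\mathcal K_{m-1}(H,h)$. The residual $(b-c'h)-Hz$ is orthogonal to $Hz$ for GMRES and to $z$ for CG. Either relation gives

$$\vartheta\|z\|\le\|b-c'h\|\le1+\Lambda(1/\mu+\|z\|).$$

Hence $\|z\|\le4\Lambda/(\mu\vartheta)$.

Set $c=\langle h,w_m\rangle/\langle h,b\rangle$. Then $w_m-cb=(I-bh^\top/\langle h,b\rangle)z$, and this oblique projector has norm at most $\Lambda/\mu$. This proves the estimate.

It remains to bound $c$. For CG, $\langle h,w_m\rangle=\langle b,Hw_m\rangle=1$. For GMRES, $Hw_m$ is the orthogonal projection of $b$ onto a space containing $h$, so $\langle b,Hw_m\rangle\in[\langle h,b\rangle^2/\Lambda^2,1]$. Both cases give the stated range. □

**Definition 3.2** ($m$-regular)**.** A parameter is *$m$-regular* if it is faithful, $b_0\ne0$, and $K_0h_0,\dots,K_0^{m-1}h_0$ are linearly independent.

By Lemma 2.2, the $m$-regular parameters form an open set.

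**Theorem 3.3.** *Let $\mathcal C$ be a compact set of $m$-regular parameters. There are $c_-,C>0$ such that, for all small $\gamma$, the map $g_{m,\gamma}$ is continuous on $\mathcal C$ and*

$$\|g_{m,\gamma}(\theta)-c\,\nabla\Gamma(\theta)\|\le C\gamma\qquad(\theta\in\mathcal C),$$

*with a scalar $c=c(\theta,\gamma)\in[c_-,1/\mu]$.*

*Proof.* By Lemma 2.2, $\Lambda=\|h_\gamma\|/\|b_\gamma\|$ is bounded on $\mathcal C$. For $m\ge2$, the matrix $V_\gamma=[h_\gamma,\gamma Hh_\gamma,\dots,(\gamma H)^{m-2}h_\gamma]$ converges uniformly to a continuous limit $V_0$. Regularity says that $K_0V_0$ has full column rank, so $V_0^\top K_0V_0\succ0$. Therefore

$$\gamma\vartheta\ge\lambda_{\min}(V_\gamma^\top\gamma HV_\gamma)/\|V_\gamma\|^2$$

is bounded away from zero. Lemma 3.1 gives $w_m=cb_0+O(\gamma)$. The estimate now follows from $q_\gamma=q_0+O(\gamma)$ and (5).

The Rayleigh quotient of $b_\gamma$ is at most $\Lambda<\vartheta$, so $b_\gamma\notin\operatorname{range}V_\gamma$. Thus $\mathcal K_m(H,b_\gamma)$ has dimension $m$ throughout $\mathcal C$, and $w_m$ is continuous there. □

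The case $m=1$ is analogous to the link between straight-through gradients and the perceptron (Mihaylova, Niculae, and Martins 2020). Theorem 3.3 says that, to leading order, the further $m-1$ steps change only the length of the gradient.

### 3.3 Regularity for almost all data

The matrix $K_0$ and the vector $h_0$ are built from the same $x_0$, so they cannot be perturbed independently. The next lemma handles this coupling. Recall that $v\in\mathbb R^d$ is *cyclic* for a matrix $M$ if $v,Mv,\dots,M^{d-1}v$ are independent. Equivalently, no left eigenvector of $M$ annihilates $v$.

**Lemma 3.4.** *Let $G\in\mathbb R^{d\times d}$ be symmetric positive definite, and let $D$ be diagonal and invertible. With $\Omega=\operatorname{diag}(\omega)$, the polynomial*

$$\chi(\omega)=\det[D\omega,\ G\Omega D\omega,\ \dots,\ (G\Omega)^{d-1}D\omega]$$

*is not identically zero.*

*Proof.* We use induction on $d$, the case $d=1$ being clear. Primes denote restriction to the first $d-1$ coordinates. For generic $\omega'$, all its entries are nonzero and $D'\omega'$ is cyclic for $G'\Omega'$. Let $\mathbf e_d$ be the last coordinate vector.

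If $G\mathbf e_d$ is a multiple of $\mathbf e_d$, then $G\Omega$ is block diagonal. Any $\omega_d\ne0$ with $G_{dd}\omega_d$ outside the spectrum of $G'\Omega'$ makes $D\omega$ cyclic.

Otherwise take $\omega_d=0$, so that the last column of $G\Omega$ vanishes. A left eigenvector with nonzero eigenvalue has the form $(\ell',0)$, where $\ell'$ is a left eigenvector of $G'\Omega'$. It therefore does not annihilate $D\omega$. The left kernel is spanned by $\ell=G^{-1}\mathbf e_d$, and here $\ell'\ne0$. Thus $\ell^\top D\omega=\ell'^\top D'\omega'\neq0$ for generic $\omega'$. □

We use three facts about semi-algebraic sets (Bochnak, Coste, and Roy 1998). Semi-algebraic maps do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fibre. A subset of $\mathbb R^n$ of dimension below $n$ is null.

**Proposition 3.5.** *Let $B$ be injective. For almost every $y$, the following statements hold.*

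*(a) A faithful $\theta$ is $m$-regular whenever the plateaus of $\hat u_0(\theta)$ can be divided into $p+1$ groups, each containing at least $m-1$ flat edges.*

*(b) If the matching weight $\alpha^\dagger$ exists and is faithful, and $\hat u_0(\alpha^\dagger)$ has $s$ jumps, then $\alpha^\dagger$ is $m$-regular for every $m\le n-s$.*

*Proof.* Since $B^\top$ is surjective, it suffices to exclude a null set of $f$. If $b_0(\theta)=0$ for some $\theta$, then (2) gives $\langle f-Fu^\star,\mathbf 1\rangle=0$. We discard this hyperplane, which settles $m=1$. Let $m\ge2$.

Fix a set $J$ of $d\ge1$ edges, positive weights $a$, and $v\in\mathbb R^n$. For $x\in[-1,1]^J$, put

$$\omega=a_J\odot\rho''(x),\qquad K_J=\mathcal A_J^\top\Omega\mathcal A_J,\qquad h_J=v+\mathcal A_J^\top\Omega x.$$

Call $x$ *exceptional* if $K_Jh_J,\dots,K_J^dh_J$ are dependent. On the orthant with signs $\sigma$, (1) gives $x=\sigma+D\omega$, where $D=\operatorname{diag}(-\sigma_i/(2a_i))$. With $G=\mathcal A_J\mathcal A_J^\top$,

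$$K_J^{l+1}h_J=\mathcal A_J^\top\Omega\,(G\Omega)^l\big(\mathcal A_Jv+G\Omega(\sigma+D\omega)\big),\qquad 0\le l<d.$$

The factor $\mathcal A_J^\top\Omega$ is injective in the interior of the cube. The determinant of the $d$ vectors that it multiplies is a polynomial in $\omega$. Its part of highest degree is $\det(G\Omega)\chi(\omega)$, which is nonzero by Lemma 3.4. So the exceptional $x$ form a set of dimension at most $d-1$.

(a) There are finitely many choices of the flat set $Z$, the signs of the jumps, and the grouping $Z=J_1\cup\dots\cup J_{p+1}$. Fix one. The matrix $K_0$ is block diagonal over the plateaus. For $l\ge1$, the restriction of $K_0^lh_0$ to the samples of group $J$ is $K_J^lh_J$, with $v=Fb_0$. If $\theta$ is not $m$-regular, then $x_0$ is therefore exceptional on every group.

Consider the triples $(\theta,u,x_Z)$ such that $u\in\ker\mathcal A_Z$ and $x_Z$ is exceptional on every group for $v=F(u-u^\star)$. They form a semi-algebraic set of dimension at most

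$$p+(n-|Z|)+(|Z|-p-1)=n-1.$$

By (2), the bad $f$ lie in its image under $(\theta,u,x_Z)\mapsto Fu+\mathcal A^\top(a\odot\rho'(x))$, where $x$ equals the fixed signs outside $Z$. This image is null.

(b) Use the single group $Z$, which has $n-1-s\ge m-1$ edges. The constraint $\mathrm{TV}(u)=\mathrm{TV}(u^\star)>0$ removes one dimension from $u$. The count becomes $1+(n-|Z|-1)+(|Z|-1)=n-1$. □

### 3.4 The quality of the learnt parameter

We use the Kantorovich inequality (Horn and Johnson 2013) in the form

$$\|v\|^2\|Fv\|^2\le C_\kappa\langle v,Fv\rangle^2,\qquad C_\kappa=\frac{(\kappa+1)^2}{4\kappa}. \tag{6}$$

**Theorem 3.6.** *Let $\theta^\dagger\in\Theta$ minimise $\Gamma$. Then $L_0(\theta^\dagger)\le C_\kappa L_0(\theta)$ for every faithful $\theta$. In particular, if $\inf_\Theta L_0<\Delta^2/4$, then*

$$L_0(\theta^\dagger)\le C_\kappa\inf_\Theta L_0.$$

*Proof.* We drop the subscript $0$ and mark quantities at $\theta^\dagger$ with a dagger. By (4), and because $|q^\dagger_i|\le1$,

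$$\langle a^\dagger\odot q^\dagger,\mathcal Ab^\dagger\rangle\ge\langle a^\dagger,|\mathcal A\hat u^\dagger|-|\mathcal Au^\star|\rangle=-\langle\theta^\dagger,\nabla\Gamma(\theta^\dagger)\rangle=0.$$

Since $\theta$ is faithful,

$$\langle a\odot q,\mathcal Ab^\dagger\rangle\le\langle a,|\mathcal A\hat u^\dagger|-|\mathcal Au^\star|\rangle=-\langle\theta,\nabla\Gamma(\theta^\dagger)\rangle=0.$$

Equation (2) gives $F(b-b^\dagger)=\mathcal A^\top(a^\dagger\odot q^\dagger-a\odot q)$. Hence

$$\langle Fb^\dagger,b\rangle\ge\langle Fb^\dagger,b^\dagger\rangle. \tag{7}$$

If $b^\dagger\neq0$, then Cauchy–Schwarz and (6) yield

$$\|b\|^2\ge\frac{\langle Fb^\dagger,b^\dagger\rangle^2}{\|Fb^\dagger\|^2}\ge\frac{\|b^\dagger\|^2}{C_\kappa}.$$

The last claim holds because every $\theta$ with $L_0(\theta)<\Delta^2/4$ is faithful. □

Majorisation bounds the loss by a multiple of $\Gamma$. Theorem 3.6 instead compares the loss at the minimiser of $\Gamma$ with the best achievable loss, for any number of weights. For denoising, $C_\kappa=1$. That case is close to the low-noise comparison of constrained and penalised denoising by Oymak and Hassibi (2016).

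**Corollary 3.7.** *Let $B$ be injective and consider a single weight. For almost every $y$, the following holds. Suppose that $\alpha^\dagger$ exists and is faithful, that $\hat u_0(\alpha^\dagger)$ has $s$ jumps, and that $m\le n-s$. Then $\alpha^\dagger$ is interior to a compact interval of $m$-regular weights. On any such interval, for some $C$ and all small $\gamma$,*

$$g_{m,\gamma}(\alpha)<0\ \text{ if }\alpha<\alpha^\dagger-C\gamma,\qquad g_{m,\gamma}(\alpha)>0\ \text{ if }\alpha>\alpha^\dagger+C\gamma,$$

*and $g_{m,\gamma}$ has a zero. If also $L_0(\alpha^\dagger)<\Delta^2/4$, then every zero $\alpha_\gamma$ in the interval satisfies*

$$L_\gamma(\alpha_\gamma)\le C_\kappa\inf_{\alpha>0}L_\gamma(\alpha)+O(\gamma).$$

*Proof.* The interval exists by Proposition 3.5(b) and openness. With the notation of the previous proof, (2) and the subgradient inequalities give

$$\|\hat u-\hat u^\dagger\|_F^2=\langle\alpha^\dagger q^\dagger-\alpha q,\mathcal A(\hat u-\hat u^\dagger)\rangle\le(\alpha-\alpha^\dagger)\Gamma'(\alpha).$$

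Both reconstructions have a jump, so $\|q\|_\infty=\|q^\dagger\|_\infty=1$. Using (2) again,

$$|\alpha-\alpha^\dagger|\le\|\alpha q-\alpha^\dagger q^\dagger\|_\infty\le C_1\|\hat u-\hat u^\dagger\|_F.$$

Thus $\Gamma'(\alpha)/(\alpha-\alpha^\dagger)\ge C_1^{-2}$. Theorem 3.3 gives the signs, and continuity gives a zero. The loss bound follows from Theorem 3.6, the local Lipschitz continuity of $\hat u_0$, and the uniform estimate in Lemma 2.2(a). □

The hypothesis $L_0(\alpha^\dagger)<\Delta^2/4$ implies faithfulness and is a low-noise condition. Indeed, (2) and the first inequality in the proof of Theorem 3.6 give

$$\mu\|b^\dagger\|\le\|B^\top(y-Bu^\star)-\lambda u^\star\|.$$

### 3.5 An example: tightness of the bounds

Let $n=2\ell$, and let $u^\star$ equal $0$ on the first $\ell$ samples and $1$ on the rest. Put $q_i=\min(i,n-i)/\ell$ and $\xi=\mathcal A^\top q$. Then $\xi$ equals $-1/\ell$ on the first half and $1/\ell$ on the second. The plane $\mathcal V=\operatorname{span}(\mathbf 1,\xi)$ consists of the signals that are constant on both halves.

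Take $\lambda=0$ and $B=F^{1/2}$, where $F$ leaves $\mathcal V$ invariant. Let $v$ be a nonzero multiple of $\mathbf 1$, and choose $y$ so that $f=Fu^\star+\varepsilon(Fv+\xi)$. For small $\varepsilon>0$, (2) shows that

$$b_0(\alpha)=\varepsilon v+(\varepsilon-\alpha)F^{-1}\xi,\qquad q_0(\alpha)=q\qquad(0<\alpha\le3\varepsilon). \tag{8}$$

Since $\langle\xi,v\rangle=0$, (5) gives $\alpha^\dagger=\varepsilon$.

Now let $F$ be the identity on $\mathcal V^\perp$ and have eigenvalues $1$ and $\kappa$ on $\mathcal V$. Orient its unit eigenvectors so that the coordinates of $v$ are in the ratio $\sqrt\kappa:1$. Then $v$ gives equality in (6). Within the plane $\mathcal V$, the vector $Fv$ is orthogonal to $F^{-1}\xi$, so

$$\min_t\|v+tF^{-1}\xi\|^2=\frac{\langle v,Fv\rangle^2}{\|Fv\|^2}=\frac{\|v\|^2}{C_\kappa}.$$

For small $v$ the minimiser has $|t|<1$, so it corresponds to a weight in (8). The factor $C_\kappa$ is therefore attained, and by continuity it is nearly attained for all nearby data.

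Because $|q_i|<1$ on the flat edges, nearby data also have $s=1$. For almost all such data, Corollary 3.7 applies to every $m\le n-1$. For $\kappa>1$ its conclusion fails at $m=n$: the gradient is then exact, and $\alpha^\dagger$ is not a local minimiser of $L_0$. So the range $m\le n-s$ cannot be extended in general.

## 4 Recycling Krylov Methods

### 4.1 Introduction

We now consider a single weight taking values $\alpha_1,\dots,\alpha_T>0$. A superscript $(t)$ denotes evaluation at $\alpha_t$. Fix $1\le k<m$. A *harmonic Ritz pair* of $H$ on a subspace $\mathcal W$ is a number $\vartheta$ and a nonzero $u\in\mathcal W$ with $Hu-\vartheta u\perp H\mathcal W$.

Algorithm 1 is the method of Parks et al. (2006) with one cycle per system. The projector is formed from the current matrix, as in Section 3.3.1 of Power and Pawley (2021).

> **Algorithm 1: Recycled GMRES with a fixed budget.** For $t=1,\dots,T$, with $H=H^{(t)}$ and $b=b_\gamma^{(t)}$:
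>
> 1. If $t=1$, set $\mathcal W_1=\mathcal K_m(H,b)$. Otherwise let $Q$ be the orthogonal projector onto $H\mathcal U_{t-1}$, and set $\mathcal W_t=\mathcal U_{t-1}+\mathcal K_{m-k}((I-Q)H,(I-Q)b)$.
> 2. Let $w^{(t)}$ minimise $\|b-Hw\|$ over $\mathcal W_t$. Output $g^{(t)}=-\langle q_\gamma^{(t)},\mathcal Aw^{(t)}\rangle$.
> 3. Let $\mathcal U_t$ be spanned by $k$ independent harmonic Ritz vectors of $H$ on $\mathcal W_t$ with the smallest values.

**Theorem 4.1.** *Let $B$ be injective, and fix $\alpha_1,\dots,\alpha_T$. For almost every $y$, the following holds. Suppose that:*

*(i) $\alpha_1$ is faithful and $\Gamma'(\alpha_1)\ne0$;*

*(ii) for $t<T$, every jump of $\hat u_0^{(t)}$ is a jump of $\hat u_0^{(t+1)}$ with the same sign;*

*(iii) there are $m$ edges that are flat for every $\hat u_0^{(t)}$, and on each of them the sign of $q_0^{(t)}$ does not depend on $t$;*

*(iv) no $\alpha_t$ equals*

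$$\alpha^\sharp=\alpha_1-2\,\Gamma(\alpha_1)/\Gamma'(\alpha_1).$$

*Put $e=\hat u_0(\alpha_1)-u^\star$. Then, for every $t$, as $\gamma\to0$,*

$$w^{(t)}=c_t\,\Gamma'(\alpha_1)(\alpha_t-\alpha^\sharp)\,e+o(1),\qquad g^{(t)}=c_t\,\Gamma'(\alpha_1)^2(\alpha_t-\alpha^\sharp)+o(1),$$

*where $c_t=c_t(\gamma)$ stays in a compact subset of $(0,\infty)$.*

The mechanism is as follows. In the limit, the new right-hand side lies in $\ker K_0^{(t)}$, but its projection $(I-Q)b$ does not. The Hessian magnifies the new search directions by $1/\gamma$, so they receive vanishing coefficients. Only the direction inherited from the first system survives. The difficulty is to exclude cancellations between the magnified directions, which we do in Sections 4.2 and 4.3.

### 4.2 The limiting process

> **Algorithm 2: The limiting process.** The input consists of symmetric matrices $K^{(1)},\dots,K^{(T)}$ and vectors $v,z$. Start with a matrix $S$ having no columns. For $t=1,\dots,T$, with $K=K^{(t)}$:
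>
> 1. *Extend.* Put $P=I-KS(S^\top K^2S)^{-1}S^\top K$ and $r=P(v+Kz)$. Append $r,PKr,(PK)^2r,\dots$ to $S$ until it has $m-1$ columns.
> 2. *Minimise.* Replace $z$ by $z-S(S^\top K^2S)^{-1}S^\top K(v+Kz)$.
> 3. *Compress.* Replace $S$ by $SX$, where the columns of $X$ are a basis of any $(k-1)$-dimensional invariant subspace of $M=(S^\top K^2S)^{-1}S^\top KS$.

A run *breaks down* if one of the matrices $S^\top K^2S$ is singular. The formulas make sense over $\mathbb C$, with transposes left unconjugated. Let $\mathcal B$ be the set of complex inputs for which some run breaks down.

The formulas show that breakdown is unaffected by any of the following changes:

- multiplying $S$ on the right by an invertible matrix;
- rescaling the input to $(K^{(t)}/\tau,\ v/\tau^2,\ z/\tau)$;
- adding vectors of $\ker K^{(t)}$ to $z$ or to the columns of $S$ during step $t$, provided the kernels increase with $t$.

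**Lemma 4.2.** *The set $\mathcal B$ is the common zero set of a family of polynomials.*

*Proof.* Membership of $\mathcal B$ is expressed by polynomial equations, inequations and existential quantifiers. So $\mathcal B$ is constructible, by Chevalley's theorem. The Euclidean and Zariski closures of a constructible set agree (Mumford 1976, Chapter 2). It therefore suffices to show that $\mathcal B$ is closed in the Euclidean topology.

Suppose that inputs in $\mathcal B$ converge to an input outside $\mathcal B$. For each, choose a run that breaks down, with orthonormal columns in every $X$. Passing to subsequences one step at a time, the matrices $X$ and the states converge to those of a run for the limiting input. That run inverts only nonsingular matrices. Eventually the chosen runs do so too, which is a contradiction. □

The *grade* of a vector is the dimension of its full Krylov space. The next proof combines the Krylov structure of harmonic Ritz vectors (Morgan 2000) with an argument of Forsythe (1968) on the persistence of the grade.

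**Lemma 4.3.** *Let $K$ be real symmetric positive semidefinite, and let each $K^{(t)}$ be a positive multiple of $K$. Let $v=0$, and let $z$ be real with $Kz,\dots,K^mz$ independent. Then this input is not in $\mathcal B$.*

*Proof.* Since $v=0$, the multiples affect neither $z$ nor the range of $S$, so we take $K^{(t)}=K$. Working modulo the kernel, we may assume $K\succ0$. Put $j=m-1$. We claim that after each extension there is a real vector $u$ of grade at least $j+1$ such that

$$\operatorname{range}S=\mathcal K_j(K,u),\qquad Kz\in u+K\mathcal K_j(K,u).$$

This holds at $t=1$ with $u=Kz$. Assume that it holds at step $t$.

After minimising, $Kz=\pi(K)u$ is orthogonal to $K\mathcal K_j(K,u)$, where $\deg\pi\le j$ and $\pi(0)=1$. The form $\langle\phi(K)u,K\psi(K)u\rangle$ is positive definite on polynomials of degree at most $j$. Thus $\pi$ is its orthogonal polynomial of degree $j$, and has simple positive roots $\vartheta_1,\dots,\vartheta_j$.

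The nonzero vector $\pi(K)u$ has grade at least $j+1$. Otherwise some $\phi$ of degree below $j$ would agree with $\pi$ at all the eigenvalues present in $\pi(K)u$. This would give

$$0=\langle\pi(K)u,K\phi(K)u\rangle=\langle\pi(K)u,K\pi(K)u\rangle>0.$$

Put $\pi_i(x)=\pi(x)/(x-\vartheta_i)$. By the orthogonality above, the coordinates of $\pi_i(K)u$ in the basis $S$ form an eigenvector of $M$ with eigenvalue $1/\vartheta_i$. These eigenvalues are distinct, so every choice of $X$ selects $k-1$ of the roots.

Factor $\pi=\phi\psi$, where $\phi$ has the selected roots and $\phi(0)=1$. Set $u'=\psi(K)u$. After compression,

$$\operatorname{range}S=\mathcal K_{k-1}(K,u'),\qquad Kz=\phi(K)u',$$

so $u'$ has grade at least $j+1$.

At the next extension, $r=Kz$. Each application of $P$ subtracts an element of $K\mathcal K_{k-1}(K,u')$. The appended vectors are therefore polynomials in $K$, of exact degrees $k-1,\dots,j-1$, applied to $u'$. This proves the claim at step $t+1$. At every stage $S$ is a basis of the complexification of a real subspace, so $S^\top K^2S$ is nonsingular. □

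### 4.3 Excluding breakdown for almost all data

The input associated with the bilevel problem is

$$K^{(t)}=K_0(\alpha_t),\qquad v=Fe,\qquad z=\mathcal A^+x_0(\alpha_1). \tag{9}$$

**Lemma 4.4.** *Let $B$ be injective. For almost every $y$, we have $0<|q^{(t)}_{0,i}|<1$ on every flat edge of every $\hat u_0^{(t)}$. For almost every $y$ satisfying (iii), the input (9) is not in $\mathcal B$.*

*Proof.* We again work with $f$. Fix $t$, a flat set $Z$ and the signs of the jumps. Then (2) expresses $f$ as an affine function of the $n$ variables $u\in\ker\mathcal A_Z$ and $q_Z$. Requiring $q_i\in\{0,\pm1\}$ for some $i\in Z$ confines $f$ to finitely many hyperplanes. We discard these, which proves the first claim.

Let $f$ satisfy (iii), with edge set $J$ and signs $\sigma$. For small $\eta\in\mathbb R^J$, replace $f$ by $f-\mathcal A_J^\top(\sigma\odot\eta)$. By (2), every $\hat u_0^{(t)}$ is unchanged. The only change is that $|q^{(t)}_{0,i}|$ decreases by $\eta_i/\alpha_t$ for $i\in J$. By (1), the input therefore depends on $\eta$ only through

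$$\omega_i^{(t)}(\eta)=2\alpha_t\sqrt{1-|q^{(t)}_{0,i}|+\eta_i/\alpha_t},\qquad x_i^{(1)}(\eta)=\sigma_i\Big(1-\frac{\omega_i^{(1)}(\eta)}{2\alpha_1}\Big),\qquad i\in J.$$

These formulas define a real analytic family of inputs on $(-\delta,\infty)^J$ for some $\delta>0$. For large $\eta$ the inputs need not come from a TV problem, but Algorithm 2 still applies to them.

Apply Lemma 3.4 with $G=\mathcal A_J\mathcal A_J^\top$ and $D=\operatorname{diag}(-\sigma_i/(2\alpha_1))$. It gives a vector $\bar\omega$ with positive entries and $\chi(\bar\omega)\ne0$. Set $\eta_i=\tau^2\bar\omega_i^2/(4\alpha_1)$ and let $\tau\to\infty$. With $\bar K=\mathcal A_J^\top\bar\Omega\mathcal A_J$,

$$K^{(t)}/\tau\to\sqrt{\alpha_t/\alpha_1}\,\bar K,\qquad v/\tau^2\to0,\qquad z/\tau\to\bar z,\qquad\text{where }\mathcal A_J\bar z=D\bar\omega.$$

The vectors $\bar K^l\bar z=\mathcal A_J^\top\bar\Omega(G\bar\Omega)^{l-1}D\bar\omega$, for $1\le l\le m$, are independent. By Lemma 4.3, the limit is outside $\mathcal B$. Since $\mathcal B$ is closed and invariant under this rescaling, some member of the family is outside $\mathcal B$.

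By Lemma 4.2, some polynomial vanishes on $\mathcal B$ but not on the whole family. Its restriction to the family is a nonzero analytic function on a connected set. So almost every small $\eta$ gives an input outside $\mathcal B$.

For each $J$, the bad $f$ thus form a Borel set that meets every translate of $\operatorname{range}\mathcal A_J^\top$ in a null set. Fubini's theorem completes the proof. □

### 4.4 Proof of Theorem 4.1

Take $y$ as in Lemma 4.4. By (i), $e\ne0$. By (ii), every $\alpha_t$ is faithful, the kernels of the $K^{(t)}$ increase, and $K^{(t)}e=K^{(t)}b_0^{(t)}=0$.

The vector $\mathcal Ae$ is supported on the jumps of $\hat u_0^{(1)}$, where $q_0^{(t)}=q_0^{(1)}$. By (2), $F(b_0^{(t)}-e)=\mathcal A^\top(\alpha_1q_0^{(1)}-\alpha_tq_0^{(t)})$. Together with (5), this gives

$$\langle q_0^{(t)},\mathcal Ae\rangle=-\Gamma'(\alpha_1),\qquad \langle Fe,b_0^{(t)}\rangle=\Gamma'(\alpha_1)(\alpha_t-\alpha^\sharp). \tag{10}$$

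The second quantity is nonzero by (i) and (iv).

Put $e_\gamma=b_\gamma^{(1)}-\gamma\mathcal A^+x_\gamma^{(1)}$, so that $e_\gamma\to e$. For small $\gamma$, the vector $\mathcal Ae_\gamma$ vanishes on the flat edges of $\hat u_0^{(1)}$, and every $\omega_\gamma^{(t)}$ vanishes on the other edges. Hence

$$H^{(t)}e_\gamma=Fe_\gamma\qquad\text{for all }t.$$

Take any sequence $\gamma\to0$. We show by induction, passing to subsequences, that each $\mathcal W_t$ and each $\mathcal U_t$ has a basis

$$W=[\,e_\gamma+\gamma z_\gamma,\ \ \gamma S_\gamma\,],\qquad (z_\gamma,S_\gamma)\to(z,S). \tag{11}$$

Here $(z,S)$ is the corresponding state of a run of Algorithm 2 on the input (9), up to kernel vectors and a change of basis.

Write $H=H^{(t)}$ and $K=K^{(t)}$. For a matrix of the form (11),

$$HW\to[\,Fe+Kz,\ KS\,]. \tag{12}$$

This limit has full column rank. Indeed, $KS$ has full column rank because the run does not break down. Moreover, $e$ is orthogonal to $KS$, while $\langle e,Fe+Kz\rangle=\|e\|_F^2>0$.

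*The first search space.* By Lemma 2.2(b), $\mathcal W_1=\operatorname{span}(b_\gamma^{(1)})+\mathcal K_{m-1}(\gamma H,h_\gamma^{(1)})$. Also $h_\gamma^{(1)}\to Fe+Kz$, with $z$ as in (9). This is the first extension.

*Later search spaces.* Suppose that $\mathcal U_{t-1}$ has a basis (11). By (12), $I-Q\to P-rr^\top/\|r\|^2$, with $P$ and $r$ as in Algorithm 2. Since $Kb_0^{(t)}=0$,

$$(I-Q)b_\gamma^{(t)}\to b_0^{(t)}-\beta r,\qquad \beta=\langle Fe,b_0^{(t)}\rangle/\|r\|^2\ne0.$$

Now apply $(I-Q)\gamma H$ a further $l\ge1$ times. The limit is $-\beta(PK)^lr$ plus a combination of $r,\dots,(PK)^{l-1}r$. Up to the kernel vector $b_0^{(t)}$ and a triangular change of basis, these limits are the vectors appended in the extension. So $\mathcal W_t$ has a basis (11).

*The computed solution.* In the basis of $\mathcal W_t$, add a combination of the columns of $S_\gamma$ to $z_\gamma$ so that the first column of $Y=HW$ is orthogonal to the others. The coefficients converge, and their limit performs the minimising step. Let $h=Fe+Kz$ after this step. Since $W\to[e,0]$,

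$$w^{(t)}=W(Y^\top Y)^{-1}Y^\top b_\gamma^{(t)}\to\frac{\langle Fe,b_0^{(t)}\rangle}{\|h\|^2}\,e. \tag{13}$$

*The recycled space.* The reciprocals of the harmonic Ritz values are the eigenvalues of

$$(Y^\top Y)^{-1}W^\top HW=\begin{pmatrix}\nu+o(1)&O(\gamma)\\ O(\gamma)&\gamma M+o(\gamma)\end{pmatrix},\qquad \nu=\frac{\|e\|_F^2}{\|h\|^2}>0.$$

One eigenvalue tends to $\nu$ and the others tend to zero. The eigenvector of the first is therefore selected. It has coordinates $(1,O(\gamma))$, so it represents $e_\gamma+\gamma(z_\gamma+O(\gamma))$.

The other selected eigenvectors are orthogonal to it in the block diagonal inner product $Y^\top Y$. Their span thus has a basis with first row $O(\gamma)$ and remaining rows $X_\gamma$, where $X_\gamma$ has orthonormal columns. Invariance of this span puts the columns of $MX_\gamma+o(1)$ in $\operatorname{range}X_\gamma$. Along a subsequence $X_\gamma\to X$, and $\operatorname{range}X$ is invariant under $M$.

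After division by $\gamma$, the vectors represented by this basis converge along a further subsequence to the columns of $SX$, plus multiples of $e\in\ker K$. This is the compression step, and the induction is complete.

Every sequence $\gamma\to0$ therefore has a subsequence along which (13) holds for all $t$, with $0<\|h\|<\infty$. Define $c_t(\gamma)$ by the component of $w^{(t)}$ along $e$, normalised as in the theorem. The claim for $w^{(t)}$ follows from the second identity in (10). The first identity then gives the claim for $g^{(t)}$. □

### 4.5 Comparing GMRES with recycled GMRES

Without recycling, the limiting descent direction points towards $\alpha^\dagger$. With recycling, it points towards $\alpha^\sharp$.

**Corollary 4.5.** *Suppose that (i) holds and that $\alpha^\dagger$ exists. Suppose also that $\hat u_0(\alpha^\dagger)$ differs from $u^\star$ and retains the jumps of $\hat u_0(\alpha_1)$ with their signs. Then $\alpha^\dagger$ lies strictly between $\alpha_1$ and $\alpha^\sharp$, and*

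$$|\alpha^\dagger-\alpha^\sharp|\ge\frac{2\Gamma(\alpha^\dagger)}{|\Gamma'(\alpha_1)|}.$$

*Proof.* The identity (10) uses only the retention of jumps, so it applies at $\alpha^\dagger$. With (7) and (5), it gives

$$\Gamma'(\alpha_1)(\alpha^\dagger-\alpha^\sharp)=\langle Fe,b^\dagger\rangle\ge\|b^\dagger\|_F^2=2\Gamma(\alpha^\dagger)>0.$$

By convexity, $\Gamma'(\alpha_1)$ has the sign of $\alpha_1-\alpha^\dagger$. □

Under these hypotheses the recycled target always overshoots, and the lower bound on the overshoot grows without bound as the initial weight approaches $\alpha^\dagger$.

For denoising ($B=I$), (5) shows that $L_0$ is a positive multiple of $\Gamma$ on the faithful weights. In this case fused samples stay fused as the weight increases (Friedman et al. 2007), so (ii) holds for every decreasing sequence. Under Theorem 4.1 and for small $\gamma$, the recycled gradient then has the opposite sign to $L_0'$ at each $\alpha_t$ strictly between $\alpha^\sharp$ and $\alpha^\dagger$. By Theorem 3.3, one step without recycling gives the correct sign there.

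For a concrete case, take (8) with $F=I$, $\|v\|=2\|\xi\|$ and $\alpha_1=2\varepsilon$. Then

$$\Gamma(\alpha)=\tfrac12\|\xi\|^2\big(4\varepsilon^2+(\alpha-\varepsilon)^2\big),\qquad\alpha^\dagger=\varepsilon,\qquad\alpha^\sharp=-3\varepsilon.$$

Fix $k<m\le n-2$ and any $\alpha_2,\dots,\alpha_T\in(0,2\varepsilon]$. Conditions (i)–(iv) hold for all sufficiently nearby data. For almost all such data and all small $\gamma$, every recycled gradient is positive. It asks for a smaller weight even when the weight is already far below the optimum.

## 5 Conclusions and Future Work

### 5.1 Conclusions

Section 3 showed that, at $m$-regular parameters and as $\gamma\to0$, truncated GMRES and CG follow the gradient of a convex perceptron loss. For a single weight, the result is the rule that the reconstruction should have the same TV as the ground truth. For injective $B$, a faithful matching weight and almost all data, every budget up to $n-s$ gives this rule near that weight. At low noise the rule loses at most the sharp factor $(\kappa+1)^2/(4\kappa)$, which depends on $F$ alone and not on the conditioning of the Hessian.

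Section 4 showed that, under conditions (i)–(iv), recycling harmonic Ritz vectors at a fixed budget locks the solution onto the first reconstruction error. Recycling therefore affects which weight the gradient points to, as well as the cost of computing it.

### 5.2 Future Work

The limit theorems do not say how small $\gamma$ must be. The threshold depends on the data, the budget and, in Section 4, the number of systems. The experiments of Power and Pawley (2021) use a fixed $\gamma$, truncated lower level solves and a line search, so we do not claim to predict their numerical values. An a priori lower bound on $\vartheta$ in Lemma 3.1 would make Section 3 quantitative. It would also be useful to know how many systems recycling needs, at a fixed $\gamma$, to escape from the first direction.

Theorems 3.3 and 3.6 allow any $B$ with $F\succ0$, but we have not proved that regularity is typical for subsampling operators. The proofs of Lemma 3.1 and of the first claim of Theorem 3.6 do not use the 1D structure. The convergence and genericity arguments use the injectivity of $\mathcal A^\top$, which fails for images. Extending them to 2D, and to reconstructions that miss a true jump, remains open.

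## References

Forsythe, G. E. (1968). "On the asymptotic directions of the s-dimensional optimum gradient method". In: *Numerische Mathematik* 11, pp. 57–76.

Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.

Bochnak, J., M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Morgan, R. B. (2000). "Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations". In: *SIAM Journal on Matrix Analysis and Applications* 21, pp. 1112–1135.

Parks, M. L. et al. (2006). "Recycling Krylov subspaces for sequences of linear systems". In: *SIAM Journal on Scientific Computing* 28, pp. 1651–1674.

Friedman, J. et al. (2007). "Pathwise coordinate optimization". In: *Annals of Applied Statistics* 1, pp. 302–332.

Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis*. 2nd ed. Cambridge University Press.

Oymak, S. and B. Hassibi (2016). "Sharp MSE bounds for proximal denoising". In: *Foundations of Computational Mathematics* 16, pp. 965–1029.

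Pedregosa, F. (2016). "Hyperparameter optimization with approximate gradient". In: *International Conference on Machine Learning*.

Geiping, J. and M. Moeller (2019). "Parametric majorization for data-driven energy minimization methods". arXiv:1908.06209.

Shaban, A. et al. (2019). "Truncated back-propagation for bilevel optimization". In: *AISTATS*. arXiv:1810.10667.

Grazzi, R. et al. (2020). "On the iteration complexity of hypergradient computation". In: *International Conference on Machine Learning*.

Mihaylova, T., V. Niculae, and A. F. T. Martins (2020). "Understanding the mechanics of SPIGOT: surrogate gradients for latent structure learning". In: *EMNLP*.

Sherry, F. et al. (2020). "Learning the sampling pattern for MRI". In: *IEEE Transactions on Medical Imaging* 39, pp. 4310–4321.

Power, J. and M. Pawley (2021). *Efficient Bilevel Optimization for Imaging*. Interdisciplinary Research Project, University of Bath.

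Bredies, K., E. Chenchene, and A. Hosseini (2022). "A hybrid proximal generalized conditional gradient method and application to total variation parameter learning". arXiv:2211.00997.

Fung, S. W. et al. (2022). "JFB: Jacobian-free backpropagation for implicit networks". In: *AAAI Conference on Artificial Intelligence*.

Vicol, P. et al. (2022). "On implicit bias in overparameterized bilevel optimization". arXiv:2212.14032.

Ehrhardt, M. J. and L. Roberts (2023). "Analyzing inexact hypergradients for bilevel learning". arXiv:2301.04764.

Ehrhardt, M. J., S. Gazzola, and S. J. Scott (2024). "Efficient gradient-based methods for bilevel learning via recycling Krylov subspaces". arXiv:2412.08264.
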